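# Queues or Lanes: A Convexity Criterion for Efficient Learning in Large Karma Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma auctions allocate a recurring public resource through an artificial currency that winners pay and everyone receives back. Existing guarantees for pacing in these auctions assume that expected net spending is strongly monotone, which is a joint condition on the users' unknown valuation distributions. We determine when learning can succeed with no such condition.

We consider a large population with independent private valuations in $[0,1]$, split at random each day into small groups that compete for slots of decreasing quality. Let $\chi(y)$ be the expected quality obtained by a user who is outranked by a fraction $y$ of the population. If $\chi$ is convex, then bidding in proportion to one's karma and to a slightly randomized valuation is approximately a Nash equilibrium and approximately Pareto efficient. Both errors vanish, uniformly over valuation distributions, for large populations and long enough horizons. If $\chi$ is not convex, then every prior-free mechanism without money, combined with any learning rules, misses one of these two properties by a constant for some population, even in the large-population limit. Efficiency is measured by the expected utility of each type of user. In particular, an express lane with $\gamma$ places admits efficient equilibrium learning exactly when $\gamma=1$, whereas a queue whose time savings fall linearly with position always does.

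## 1 Introduction

Many shared resources are allocated repeatedly among users who cannot be charged money for them. Karma mechanisms give these users a currency with no outside value, auction the resource for it, and return the proceeds to the population [8, 13, 20]. A user who yields today can then afford to win when her need is greater. This is only useful if users can learn how to bid without knowing who their competitors are, and have no reason to abandon the learning rule.

Berriaud, Elokda, Jalota, Frazzoli, Pavone and Dörfler [5] posed this learning problem. Building on Balseiro and Gur [4], they showed that an adaptive pacing rule converges and is an approximate Nash equilibrium in a large market of parallel auctions. They assume that expected karma losses are strongly monotone in the pacing multipliers and that the multipliers rarely reach their bounds. Neither condition can be checked by a user or a designer who does not know the valuation distributions. They establish efficiency only among identical users.

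This leaves a basic question open: *for which resources can heterogeneous, self-interested users learn an efficient allocation, whatever their valuation distributions?* A failure of pacing would not settle it, since another redistribution scheme or learning rule might succeed.

### 1.1 Contribution

We answer this question for large populations that are matched uniformly at random into small groups and have independent, stationary, bounded valuations. The answer depends only on the *service curve* $\chi$, which the designer can compute from the slot qualities and group sizes.

- **Convex service curves.** Expected spending in the mean-field market is monotone in the *logarithms* of the multipliers (Theorem 1). For densities bounded above and below, a one-line bidding rule converges, is an approximate Nash equilibrium, and is approximately Pareto efficient. The errors are $O(N^{-1}+T^{-1/3})$ for $N$ users and $T\ge(\log N)^2$ days (Theorem 2). The rule uses a fixed endowment and needs no monotonicity or hitting-time assumption. A small randomization removes the density bounds at the cost of the rate (Theorem 4).

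- **Non-convex service curves.** No prior-free mechanism and learning rules can make both the gain from deviating and the inefficiency small for all populations (Theorem 3). Inefficiency here refers to each type's expected utility, averaged over the other users' types. The result covers arbitrary communication, randomization and redistribution, and holds even for densities bounded above and below.

For the uniformly matched parallel auctions of [5], the boundary lies between one and two winners per auction.

Section 2 describes the model and Section 3 derives the bidding rule. Section 4 states the results, which Section 5 discusses. Related work and complete proofs are in the appendices.

## 2 Problem setup

### 2.1 Notation

Let $I$ be a finite set with positive masses $\pi_i$ summing to one. We write $\langle x,y\rangle=\sum_i\pi_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$, and call $\langle x,\mathbf 1\rangle$ the mean of $x$. When $I=[N]$ is the set of agents, $\pi_i=1/N$. Functions of vectors act coordinatewise.

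The positive constants $c$ and $C$, and those in $O(\cdot)$, may change between occurrences. They depend only on the slot qualities and on the data in Assumptions 1 and 2.

### 2.2 Setting

**Resource.** On each day $t\in[T]$, the $N$ agents are split into groups by a fresh exchangeable random partition. Each group has slots of qualities $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. Each agent receives at most one slot and each slot serves at most one agent.

Agent $i$ privately observes a valuation $v_{i,t}\in[0,1]$, drawn from a distribution that we call her *type*. Given the types, all valuations and partitions are independent. If she receives quality $x_{i,t}$, her utility is $\frac1T\mathbb E\sum_tv_{i,t}x_{i,t}$.

**Assumption 1 (Small groups).** The number $n^{(N)}$ of an agent's group-mates has bounded second moment. Its law is within $O(1/N)$ in total variation of the law of a fixed random variable $n$.

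This holds for groups of a fixed size. It also holds for $M$ parallel auctions chosen uniformly at random with $N/M$ fixed, where $n$ is Poisson. The *service curve* is
$$\chi(y)=\mathbb E\,\alpha_{1+\mathrm{Bin}(n,y)},\qquad y\in[0,1].$$
We impose Assumption 1 throughout and exclude the trivial case of constant $\chi$. With $B_m\sim\mathrm{Bin}(m,y)$,
$$
\begin{aligned}
f(y):=-\chi'(y)&=\mathbb E\big[n(\alpha_{B_{n-1}+1}-\alpha_{B_{n-1}+2})\big],\\
\chi''(y)&=\mathbb E\big[n(n-1)(\alpha_{B_{n-2}+1}-2\alpha_{B_{n-2}+2}+\alpha_{B_{n-2}+3})\big].
\end{aligned}\tag{1}
$$
Hence $\chi$ is $C^2$ on $[0,1]$ and $f>0$ on $(0,1)$. Some results also use the density condition of [5].

**Assumption 2 (Bounded densities).** Every type has a density on $[0,1]$ with values in $[\underline\nu,\overline\nu]\subset(0,\infty)$.

**Karma auction.** Every agent starts with the same karma $k_1>0$. Each day she submits a sealed bid of at most her karma $k_{i,t}$. Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the bids in a group, padded with zeros. The bidder ranked $j$ receives slot $j$ and pays the Vickrey–Clarke–Groves price
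$$z=\sum_{l\ge j}(\alpha_l-\alpha_{l+1})\,b_{(l+1)}.$$
Payments are redistributed equally:
$$k_{i,t+1}=k_{i,t}-z_{i,t}+g_t,\qquad g_t=\frac1N\sum_jz_{j,t}.$$
For $\alpha_j=\mathbb 1\{j\le\gamma\}$, this is the auction of [5].

Fix the competing bids, and let $x(s)$ be the quality won by a bid $s$. Then a bid $b$ pays $z(b)=\int_0^bs\,dx(s)$, and for every $u\ge0$,
$$u\,x(b)-z(b)\le\int_0^ux(s)\,ds,\qquad\text{with equality if }b=u.\tag{2}$$

**General protocols.** A *population* $\pi$ is a finitely supported law on types, from which the agents' types are drawn independently. A *protocol* consists of a mechanism and a strategy for each agent.

The mechanism is any game that assigns the slots feasibly each day, observes neither types nor valuations, and provides no other source of utility. A strategy may depend on the agent's own type. The protocol may depend on $N$, $T$, the slots and the matching law, but it is *prior-free*: it does not depend on $\pi$.

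Let $U_{i,\theta}$ be agent $i$'s expected utility given that her type is $\theta$, and let $U_\theta=\frac1N\sum_iU_{i,\theta}$. For types in the support of $\pi$, we define two errors.

- The **Nash gap** is the supremum of the increase in $U_{i,\theta}$ that an agent $i$ can obtain by deviating alone.
- The **Pareto gap** is $\sup_{U'}\min_\theta(U'_\theta-U_\theta)$. Here $U'$ ranges over the utility vectors attainable by a planner who observes all types and valuations.

The Pareto gap measures interim efficiency [16], averaged over agents' names. Let $\mathcal E(N,T)$ be the infimum over protocols of the supremum over populations of the larger of the two gaps.

## 3 Derivation of Proportional Karma Pacing

**Mean-field market.** Suppose each $i\in I$ bids $w_iv_i$ with a multiplier $w_i>0$, against $n$ competitors drawn independently from $I$ according to the masses. Define
$$S_i(s)=\mathbb P(w_iv_i>s),\qquad Y=\sum_i\pi_iS_i,\qquad H=\chi\circ Y.$$
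A bid $s$ wins expected quality $H(s)$. The expected expenditure, gain and loss are
$$Z_i(w)=\int_0^\infty sS_i(s)\,dH(s),\qquad G=\sum_i\pi_iZ_i,\qquad L_i=Z_i-G.$$
They are homogeneous of degree one in $w$, and $0\le Z_i\le w_i$.

Call $w$ *stationary* if $L(w)=0$. By (2), an agent at a stationary profile bids optimally among all policies whose expected expenditure is at most $G$. The allocation is also efficient, since it maximizes the $w$-weighted sum of utilities.

**Proportional karma pacing.** To approach a stationary profile, an agent should lower her multiplier when she loses karma and raise it when she gains. Her balance already records these changes, so she can use it as the multiplier.

> **Algorithm 1: Proportional Karma Pacing**
>
> **Input:** horizon $T$. Set $\eta=T^{-2/3}$.
>
> For $t=1,\dots,T$: observe $v_{i,t}$ and bid $b_{i,t}=\eta\,k_{i,t}\,v_{i,t}$.

These bids are always affordable. They also rescale automatically if another agent hoards karma.

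## 4 Analysis of Learning in Karma Auctions

### 4.1 Monotonicity under a Convex Service Curve

**Theorem 1 (Monotonicity).** *Suppose that $\chi$ is convex and Assumption 2 holds. For any $I$ and any masses:*

*(a) $\langle\log w-\log w',\,Z(w)-Z(w')\rangle\ge0$ for all positive $w,w'$.*

*(b) There is exactly one stationary profile $w^\star$ of mean one. Its entries lie in $[c,C]$.*

*(c) For every $R\ge1$ there is $c_R>0$, independent of $I$ and the masses, such that every $w\in[1/R,R]^I$ of mean one satisfies*
$$\langle\log(w/w^\star),L(w)\rangle\ge c_R\|w-w^\star\|^2.$$

A change of multipliers reorders some bidders, and it changes the prices paid by those whose order stays the same. The first effect always contributes a sum of squares. The second has no evident sign, but an integration by parts writes it as a square integrated against a weight that is nonnegative when $\chi''\ge0$. The proof is in Appendix B.1.

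### 4.2 Convergence and Approximate Nash Equilibrium

**Theorem 2 (Learning).** *Suppose that $\chi$ is convex. Fix any $N$ types satisfying Assumption 2, and let $w^\star$ be their stationary profile of mean one. Let $T\ge(\log N)^2$ and $\varepsilon=N^{-1}+T^{-1/3}$. If all agents use Algorithm 1, then:*

*(a) $\frac1T\sum_t\mathbb E\|(k_{i,t}/k_1)_{i\in[N]}-w^\star\|\le C\varepsilon$.*

*(b) No agent gains more than $C\varepsilon$ by deviating, even if she knows all types and the entire past.*

*(c) No allocation rule raises every agent's utility by more than $C\varepsilon$.*

The proof, in Appendix B.2, first shows that relative balances stay in a fixed compact set with high probability. On that set, Theorem 1 makes the relative entropy to $w^\star$ a Lyapunov function. A deviator changes the drift of relative balances by only $O(1/N)$. She can change the overall price level substantially by hoarding, but her profits from doing so telescope.

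### 4.3 Impossibility under a Non-Convex Service Curve

**Theorem 3 (Impossibility).** *Suppose that $\chi$ is not convex. There are a finite set of types $\Theta$, a constant $c_0>0$ and an integer $N_0$ with the following property. For every $N\ge N_0$, every $T\ge1$ and every protocol, some population on $\Theta$ has Nash gap or Pareto gap at least $c_0$. The types can be chosen to have densities on $[0,1]$ bounded above and away from zero.*

The proof, in Appendix B.3, uses two main types and a small mass of types interpolating between them. Incentives and efficiency force any protocol to imitate a market with equal incomes. Where $\chi$ is concave, we build types for which the equilibria of that market fold back as the proportion of the two main types varies. An efficient protocol would have to jump between branches. However, its expected allocations are polynomials in that proportion.

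### 4.4 The Convexity Criterion

**Theorem 4 (Criterion).** *If $\chi$ is convex, then*
$$\lim_{N\to\infty}\ \sup_{T\ge(\log N)^2}\mathcal E(N,T)=0,$$
*with no restriction on the valuation distributions on $[0,1]$. The limit is attained by the karma auction with Algorithm 1 applied to slightly randomized valuations. If $\chi$ is not convex, then*
$$\liminf_{N\to\infty}\ \inf_{T\ge1}\mathcal E(N,T)>0.$$

The proof is in Appendix B.4. By (1), $\chi$ is convex whenever the sequence $(\alpha_j)$ is. This gives the following cases.

| Resource | Slot qualities | Is $\chi$ convex? |
|---|---|---|
| Single winner, including pairwise encounters | $1,0,0,\dots$ | Yes |
| Queue with linear time savings | $\alpha_j=\max\{0,1-(j-1)/m\}$ | Yes |
| Queue with discounting | $\alpha_j=\beta^{j-1}$ | Yes |
| Two slots, with $\mathbb P(n\ge2)>0$ | $1,\beta,0,\dots$ | Exactly when $\beta\le1/2$ |
| Express lane with $\gamma\ge2$ places | $\alpha_j=\mathbb 1\{j\le\gamma\}$ | No |

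In the fourth row, $\chi''(0)$ has the sign of $1-2\beta$. In the last row, $\chi'(0)=0$, which is impossible for a convex, strictly decreasing function.

## 5 Discussion

*Design implications.* For an express lane with two or more places, no choice of karma gains gives both guarantees for all populations. Some restriction on the distributions, such as the one in [5], is needed. A designer who can offer graded priority with convex qualities can avoid that restriction while keeping uniform redistribution.

*Comparison to adaptive karma pacing.* In the rule of [5], the ratio of bid to valuation is a nondecreasing function $\psi_i$ of the agent's karma while her budget does not bind. For convex $\chi$, Theorem 1(c) and homogeneity show that $\sum_i\pi_i\int^{k_i}\log(\psi_i(s)/w_i^\star)\,ds$ is nonincreasing along the mean dynamics $\dot k=-L(\psi(k))$. The stabilizing effect therefore applies to that rule too. Our stochastic and equilibrium guarantees are proved only for Algorithm 1.

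*Discussion of assumptions.* Theorem 3 is a worst-case statement. The bad population depends on the protocol, and $c_0$ comes from a compactness argument and may be small. Utilities are averaged over the other agents' types and the protocol's randomness. The theorem does not rule out protocols that are efficient only after conditioning on these. Assumption 1 excludes a single auction among all $N$ agents.

*Future work.* It would be useful to know how the unavoidable error depends quantitatively on the non-convexity of $\chi$. Another question is whether the criterion survives non-uniform matching or valuations that are correlated over time.

## References

[1] S. Afiouni and C. Kroer. Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388, 2026.

[2] E. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 2019.

[3] S. Balseiro, O. Besbes and G. Weintraub. Repeated auctions with budgets in ad exchanges: Approximations and design. *Management Science*, 2015.

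[4] S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.

[5] D. Berriaud, E. Elokda, D. Jalota, E. Frazzoli, M. Pavone and F. Dörfler. To spend or to gain: Online learning in repeated karma auctions. *AAMAS*, 2025. arXiv:2403.04057.

[6] K. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

[7] R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence*, 2004.

[8] A. Censi, S. Bolognani, J. Zilly, S. Mousavi and E. Frazzoli. Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games. arXiv:1907.09198, 2019.

[9] X. Chen, C. Kroer and R. Kumar. The complexity of pacing for second-price auctions. arXiv:2103.13969, 2021.

[10] V. Conitzer, C. Kroer, E. Sodomka and N. Stier-Moses. Multiplicative pacing equilibria in auction markets. *Operations Research*, 2022.

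[11] E. Csóka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727, 2025.

[12] E. Csóka. A 1.283 price-of-anarchy bound for the repeated virtual first-price auction. arXiv:2609.05499, 2026.

[13] E. Elokda, S. Bolognani, A. Censi, F. Dörfler and E. Frazzoli. A self-contained karma economy for the dynamic allocation of common resources. arXiv:2207.00495, 2022.

[14] A. Gorokh, S. Banerjee and K. Iyer. From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research*, 2021.

[15] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

[16] B. Holmström and R. Myerson. Efficient and durable decision rules with incomplete information. *Econometrica*, 1983.

[17] M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

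[18] D. Lin, G. Fikioris, S. Banerjee and É. Tardos. Robust resource allocation via competitive subsidies. arXiv:2511.09934, 2025.

[19] P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 2019.

[20] C. Prendergast. The allocation of food to food banks. *Journal of Political Economy*, 2022.

[21] D. J. Roberts and A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica*, 1976.

[22] H. Varian. Two problems in the theory of fairness. *Journal of Public Economics*, 1976.

[23] Z. Yang, R. Kumar and C. Kroer. Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666, 2026.

## Appendix A. Related Work

**Repeated allocation without money.** Linking decisions [17] and artificial currency [14] give approximate efficiency when the designer knows the distributions. Prior-free work has concentrated on guarantees against arbitrary opponents [18]. For a single good, Csóka [11, 12] obtains guarantees within a factor $1.283$ of the Pareto frontier. His results hold for every population size and in every equilibrium. We ask when the loss can vanish in a large population under a prescribed rule that is itself an approximate equilibrium. That requirement on learning rules goes back to [7].

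**Pacing.** The closest works are [4, 5], from which we take the parallel-auction setting and the Lagrangian comparison of a deviation with a stationary profile. Our mean-field market follows [3], where uniqueness is obtained under additional conditions. In general second-price markets, pacing equilibria can be multiple [10] and PPAD-hard to find [9]. Recent work on monetary markets studies convergence [1] and obstacles to simultaneous no-regret bidding [23]. Our use of an entropy Lyapunov function is standard for variationally stable dynamics [19].

**Large markets.** The lower bound uses several known ideas: reduced-form feasibility [6], the connection between incentives and envy-freeness [2], and the fact that efficient envy-free allocations have equal incomes when tastes are connected [22]. Roberts and Postlewaite [21] identified discontinuities of the equilibrium correspondence as an obstacle to price-taking. Our contribution is to show that non-convexity of $\chi$ always produces an obstruction that no protocol can avoid, and that convexity removes it.

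## Appendix B. Proofs of the Main Theorems

### B.1 Proof of Theorem 1

#### B.1.1 The spending identity

Let $\xi=\log(w/w')$ and consider the path $w'e^{\tau\xi}$ for $\tau\in[0,1]$. Along it, write
$$h_i=-S_i',\qquad h=\sum_i\pi_ih_i,\qquad D=\sum_i\pi_i\xi_iS_i.$$
We claim that
$$
\begin{aligned}
\langle\xi,Z(w)-Z(w')\rangle=\frac12\int_0^1\!\!\int_0^\infty\Big[\,&s^2f(Y)\sum_{i,j}\pi_i\pi_j(\xi_i-\xi_j)^2h_ih_j\\
&+D^2\big(f(Y)+s\chi''(Y)h\big)\Big]\,ds\,d\tau.
\end{aligned}\tag{3}
$$

First suppose the densities are smooth and compactly supported in $(0,1)$. Let a dot denote the derivative in $\tau$. Then
$$\dot S_i=\xi_ish_i,\qquad H'=f(Y)h,\qquad\dot H=sf(Y)D'.$$
Differentiating $Z_i$ and integrating by parts gives
$$\dot Z_i=\int\xi_is^2h_if(Y)h\,ds-\int sf(Y)D'\,(S_i-sh_i)\,ds.$$
Since $D'=-\sum_i\pi_i\xi_ih_i$, it follows that
$$\langle\xi,\dot Z\rangle=\int s^2f(Y)\Big[h\sum_i\pi_i\xi_i^2h_i-\Big(\sum_i\pi_i\xi_ih_i\Big)^2\Big]ds-\int sf(Y)DD'\,ds.$$
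The bracket equals $\frac12\sum_{i,j}\pi_i\pi_j(\xi_i-\xi_j)^2h_ih_j$. The last term, including its sign, equals $\frac12\int D^2\,(sf(Y))'\,ds$, and $(sf(Y))'=f(Y)+s\chi''(Y)h$. This proves (3) in the smooth case.

Approximate general bounded densities in $L^1$ by uniformly bounded smooth ones. Then $S_i$, $Y$ and $D$ converge uniformly and the $h_i$ converge in $L^2$, uniformly in $\tau$. Both sides of (3) therefore converge.

When $\chi''\ge0$, both terms in (3) are nonnegative. This proves (a).

#### B.1.2 Inward drift and existence

Set $\kappa=1+6\overline\nu/\underline\nu$ and $\overline w=\kappa+2$.

**Lemma 1.** *There are constants $\underline w\in(0,1/4]$ and $c>0$ such that every $w\in(0,\overline w]^I$ of mean one satisfies:*

*(i) if $w_j\ge\kappa-1$ and $w_l\le3$, then $L_j(w)-L_l(w)\ge c$;*

*(ii) if $w_j\le2\underline w$, then $L_j(w)\le-c$.*

*Proof.* The indices with $w_i\ge1/2$ have mass at least $1/(2\overline w)$. Hence $h$, $Y$ and $1-Y$ are bounded below by a constant on $[1/8,1/4]$. The same is then true of $H'=f(Y)h$. It follows that $G=\int sY\,dH\ge c$. Since $Z_j\le w_j$, part (ii) holds for small $\underline w$.

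In case (i),
$$1-S_l(s)\ge\min\{1,\underline\nu s/3\},\qquad1-S_j(s)\le\min\{1,\underline\nu s/6\}.$$
Thus $S_j\ge S_l$ everywhere, and $S_j-S_l\ge\underline\nu/48$ on $[1/8,1/4]$. Therefore $L_j-L_l=\int s(S_j-S_l)\,dH\ge c$. ∎

Let $\mathcal K$ be the set of profiles of mean one that satisfy
$$w_j\ge\underline w,\qquad w_j-w_l\le\kappa\qquad\text{for all }j,l.\tag{4}$$
It is nonempty, compact and convex, and its elements have entries at most $\kappa+1$.

For small $\lambda>0$, the continuous map $w\mapsto w-\lambda L(w)$ sends $\mathcal K$ into itself. It preserves the mean. If $w_j\le2\underline w$ or $w_j-w_l\ge\kappa-1$, Lemma 1 shows that the corresponding constraint becomes slacker. All other constraints have enough slack to absorb the step. Brouwer's theorem gives a stationary $w^\star\in\mathcal K$.

#### B.1.3 Coercivity and uniqueness

Let $w$ be as in (c). Put $\xi=\log(w/w^\star)$, and let $\xi^0$ be its mean. The vector $Z(e^{\xi^0}w^\star)$ has equal entries, so
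$$\langle\xi,L(w)\rangle=\big\langle\xi-\xi^0\mathbf 1,\ Z(w)-Z(e^{\xi^0}w^\star)\big\rangle.$$
Apply (3) to the right side. The path stays in a box $[a,b]^I$ with $a,b>0$ determined by $R$ and the constants. For $s\in[a/4,a/2]$, all of $h_i$, $Y$ and $1-Y$ are bounded below. The first term of (3) therefore gives
$$\langle\xi,L(w)\rangle\ge c_R\|\xi-\xi^0\mathbf 1\|^2.$$

Write $w_i-w_i^\star=\beta_i\xi_i$, with $\beta_i$ between $w_i$ and $w_i^\star$. The two profiles have equal means, so $\langle\beta,\xi\rangle=0$. This implies $|\xi^0|\le C_R\|\xi-\xi^0\mathbf 1\|$, and hence $\|w-w^\star\|\le C_R\|\xi-\xi^0\mathbf 1\|$. Part (c) follows. Applying it to any other stationary profile of mean one proves uniqueness in (b). ∎

### B.2 Proof of Theorem 2

By enlarging $C$, we may assume that $N$, and hence $T$, is large. Let $F$ be the set of agents who follow Algorithm 1. We treat together the cases $F=[N]$ and $F=[N]\setminus\{i\}$, where $i$ deviates arbitrarily. Define
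$$\Sigma=\sum_{j\in F}w_j^\star,\qquad m_t=\frac1\Sigma\sum_{j\in F}k_{j,t},\qquad w_{j,t}=\frac{k_{j,t}}{m_t}\quad(j\in F).$$
For a deviator, set $w_{i,t}=w_i^\star$. Then $w_t$ has mean one, and $w_{j,1}=1+O(1/N)$ for followers.

Let $\tau$ be the first time at which a constraint in (4) with indices in $F$ fails. Some follower always has $w_{j,t}\le2$, so $w_t\in[\underline w,\overline w]^N$ for $t<\tau$. We write $\mathbb E_t$ for expectation given the history before day $t$.

#### B.2.1 One-step dynamics

Fix $t<\tau$, and let $\ell_{j,t}=(z_{j,t}-g_t)/(\eta m_t)$ be the scaled net payment. A follower pays at most her own bid, and a deviator pays at most the bid of some follower. Hence $|\ell_{j,t}|\le\overline w$ for every agent.

By Assumption 1 and exchangeability, an agent's group-mates can be coupled with $n$ independent uniform draws from $[N]$. With probability $1-O(1/N)$, the two collections agree, have no repetitions, and contain neither the agent nor a deviator. Scaled payments are bounded, so
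$$\mathbb E_t\frac{g_t}{\eta m_t}=G(w_t)+O(1/N),\qquad\mathbb E_t\ell_{j,t}=L_j(w_t)+O(1/N)\quad(j\in F).$$

Without a deviator, $m_t=k_1$. With one, conservation of karma gives
$$m_{t+1}=m_t\,(1+\eta\ell_{i,t}/\Sigma),\qquad N/2\le\Sigma\le N.\tag{5}$$
In both cases, $w_{j,t+1}=(w_{j,t}-\eta\ell_{j,t})\,m_t/m_{t+1}$ for $j\in F$. Consequently,
$$|w_{j,t+1}-w_{j,t}|\le C\eta,\qquad\mathbb E_t[w_{j,t+1}-w_{j,t}]=-\eta L_j(w_t)+O(\eta/N).\tag{6}$$

#### B.2.2 Control of the hitting time

For $j,l\in F$, let $X_t$ be either $2\underline w-w_{j,t}$ or $w_{j,t}-w_{l,t}-(\kappa-1)$. Then $X_1\le0$, and violating the corresponding constraint requires $X_t>\underline w$. Before $\tau$, the increments of $X$ are $O(\eta)$. By Lemma 1 and (6), their conditional mean is at most $-c\eta$ whenever $X_t\ge0$.

We use an exponential drift argument, as in [15]. Let $\Xi_t=e^{\lambda X_t/\eta}$ for a small constant $\lambda>0$. If $X_t\ge0$, then
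$$\mathbb E_t\Xi_{t+1}\le(1-c\lambda+C\lambda^2)\,\Xi_t\le\Xi_t.$$
If $X_t<0$, then $\Xi_{t+1}\le C$. Hence $\mathbb E\,\Xi_{\min\{\tau,T+1\}}\le CT$.

Markov's inequality and a union bound give
$$\mathbb P(\tau\le T+1)\le CN^2Te^{-cT^{2/3}}\le\frac{C}{NT},\tag{7}$$
where the last step uses $N\le e^{\sqrt T}$.

#### B.2.3 Convergence

Define
$$V_t=\frac1N\sum_j\big[w_{j,t}\log(w_{j,t}/w_j^\star)-w_{j,t}+w_j^\star\big].$$
For $t\le\tau$, we have $w_t\in[\underline w/2,2\overline w]^N$. On this box, $V_t$ is comparable to $\|w_t-w^\star\|^2$.

A deviator's coordinate of $\log(w_t/w^\star)$ is zero. So for $t<\tau$, Taylor's formula, (6) and Theorem 1(c) give
$$
\begin{aligned}
\mathbb E_tV_{t+1}&\le V_t-c\eta V_t+C\eta\sqrt{V_t}/N+C\eta^2\\
&\le(1-c\eta/2)V_t+C\eta(N^{-2}+\eta).
\end{aligned}
$$
Iterating yields $\mathbb E[V_t\mathbb 1\{t<\tau\}]\le C(e^{-c\eta(t-1)}+N^{-2}+\eta)$. By Jensen's inequality,
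$$\frac1T\sum_t\mathbb E\big[\|w_t-w^\star\|\,\mathbb 1\{t<\tau\}\big]\le C\Big(\frac1{\eta T}+\frac1N+\sqrt\eta\Big)\le C\varepsilon.\tag{8}$$
When $F=[N]$, we always have $\|w_t-w^\star\|\le2\sqrt N$. Thus (7) and (8) prove (a).

#### B.2.4 Comparison of utilities

Let $H_w$ and $Y_w$ denote the mean-field functions at profile $w$. Put $U_i^\star=\mathbb E[v_iH_{w^\star}(w_i^\star v_i)]$. For $u\in[\underline w,\overline w]$, define the dual objective
$$\Psi_i(u;w)=\frac1u\Big(\mathbb E\int_0^{uv_i}H_w(s)\,ds+G(w)\Big).$$
Apply (2) in the mean-field market and use $Z_i(w^\star)=G(w^\star)$. This gives
$$\Psi_i(u;w^\star)\ge U_i^\star=\Psi_i(w_i^\star;w^\star).\tag{9}$$

Next, $\int|Y_w-Y_{w^\star}|\,ds\le\|w-w^\star\|$. Integration by parts gives $G(w)=\int_0^\infty\int_0^{Y_w(s)}yf(y)\,dy\,ds$. Since $f$ is bounded,
$$|\Psi_i(u;w)-\Psi_i(u;w^\star)|\le C\|w-w^\star\|.\tag{10}$$

Finally, (2) and the coupling of Section B.2.1 give, for $t<\tau$,
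$$\mathbb E_t[v_{i,t}x_{i,t}]\le\Psi_i(u;w_t)+\mathbb E_t\ell_{i,t}/u+O(1/N).\tag{11}$$
Equality holds up to $O(1/N)$ if agent $i$ bids $\eta m_tuv_{i,t}$. The sums below run over $t\le T$ with $t<\tau$.

*All agents follow.* Take $u=w_{i,t}$ in (11). Since $w_{i,t+1}=w_{i,t}-\eta\ell_{i,t}$,
$$\sum_t\frac{\ell_{i,t}}{w_{i,t}}\ge-\frac1\eta\sum_t\log\frac{w_{i,t+1}}{w_{i,t}}-CT\eta\ge-\frac C\eta-CT\eta.$$
Together with (7)–(10), this shows that agent $i$'s utility is at least $U_i^\star-C\varepsilon$.

*Agent $i$ deviates.* Take $u=w_i^\star$. Her karma is nonnegative, so $m_t/m_1\le N/(N-1)$. By (5),
$$\sum_t\ell_{i,t}\le\frac\Sigma\eta\sum_t\log\frac{m_{t+1}}{m_t}+CT\eta\le\frac2\eta+CT\eta.$$
Together with (7)–(11), this bounds her utility by $U_i^\star+C\varepsilon$, which proves (b).

*Efficiency.* Sorting each group by $w_i^\star v_{i,t}$ maximizes the $w^\star$-weighted sum of utilities. By the coupling, this rule gives agent $i$ utility $U_i^\star+O(1/N)$. Let $U$ be the utilities under Algorithm 1 and $U'$ those under any allocation rule. Then
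$$\langle w^\star,U'-U\rangle\le C\varepsilon.\tag{12}$$
Since $w^\star$ has mean one, (c) follows. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Smoothing

The following lemma lets us work with discrete distributions. For $\zeta\in(0,1)$ and an independent uniform $u\in[0,1]$, set
$$\tilde v=\begin{cases}(1-\zeta)v+\zeta u&\text{with probability }1-\zeta,\\ u&\text{with probability }\zeta.\end{cases}$$

**Lemma 2.** *The variable $\tilde v$ has a density in $[\zeta,1/\zeta]$ on $[0,1]$. Suppose agents run a protocol on their smoothed valuations. Each gap in the original population is at most the corresponding gap in the smoothed population plus $4\zeta$.*

*Proof.* The density lies between $\zeta$ and $\zeta+(1-\zeta)/\zeta\le1/\zeta$. Also $\mathbb E|\tilde v-v|\le2\zeta$. So under any play, utilities measured with $v$ and with $\tilde v$ differ by at most $2\zeta$. A deviator or planner in the smoothed population can sample $v$ conditionally on $\tilde v$, and thereby imitate any deviator or planner in the original population. ∎

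It therefore suffices to prove the theorem without the density requirement, and then take $\zeta$ small.

#### B.3.2 Two types whose equilibria fold

Choose $[a,b]\subset(0,1)$ on which $\chi''<0$. We first construct a continuous, piecewise linear function $\phi$ on $[0,1]$, with slopes $\pm2$ and $\phi(0)=\phi(1)=0$, such that
$$\int_0^1\phi f\,du=0,\qquad\int_0^1\phi^2\chi''\,du<0.\tag{13}$$

For $d\in[a,b]$, put a positive tent on $[a,d]$ and a negative tent on $[d,b]$. Fill the rest of $[0,1]$ with finitely many small tents. The two main tents contribute a negative amount to the second integral, bounded away from zero uniformly in $d$. If the other tents are small enough, that integral is negative for every $d$. The first integral is then negative at $d=a$ and positive at $d=b$. An intermediate $d$ gives (13).

Number the maximal linear pieces of $\phi$ as $j=1,\dots,q$ from left to right. Give the rising pieces to type $A$ and the falling pieces to type $B$. For a small $\delta>0$, the owner of piece $j$ has valuation $1-j\delta$ with probability twice the length of that piece. The rising and falling pieces each have total length $1/2$, so this defines two distributions.

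Suppose type $A$ has mass $p\in(0,1)$ and type $B$ has mass $1-p$. Call the priority order $1,\dots,q$ the *reference order*. The population mass ahead of the point $u$ in this order is
$$y_p(u)=u+(p-\tfrac12)\phi(u).$$
Under the reference order, the expected quality of $A$ minus that of $B$ is
$$J(p)=\int_0^1\chi(y_p)\,\phi'\,du=\sum_jJ_j(p),\qquad J_j(p)=\int_{\text{piece }j}\phi\,f(y_p)\,y_p'\,du.$$
Here $y_p'$ is the derivative in $u$, and the second equality is an integration by parts. Differentiating in $p$ gives
$$J'(p)=-\int_0^1f(y_p)\,\phi\phi'\,du=-\frac12\int_0^1\phi^2\chi''(y_p)\,y_p'\,du.$$
By (13), $J(1/2)=0$ and $J'(1/2)>0$.

Let $J_A$ be the sum of the $J_j$ over rising pieces. Their indicator is $\frac12+\frac14\phi'$, so
$$J_A(1/2)=\tfrac12J(1/2)-\tfrac14J'(1/2)<0.$$
Fix $0<p_-<1/2<p_+<1$ such that $J'>0$ and $J_A<0$ on $[p_-,p_+]$.

Now give $A$ weight $r$ and $B$ weight one. The weighted valuation of piece $j$ is $\lambda_j=r(1-j\delta)$ if it rises and $\lambda_j=1-j\delta$ if it falls. For $|r-1|\le\delta/2$, these numbers strictly decrease in $j$. Define
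$$\Phi(p,r)=\sum_j\lambda_jJ_j(p).$$
As $\delta\to0$, we have $\Phi(\cdot,1)\to J$ in $C^1$ and $\partial_r\Phi\to J_A$ uniformly on $[p_-,p_+]$. Fix $\delta$ small enough that:

- $q\delta\le1/2$ and $2q\delta<\min\{-J(p_-),J(p_+)\}$;
- $\Phi(\cdot,1)$ is strictly increasing on $[p_-,p_+]$, with a zero $p^\star$ in its interior;
- $\partial_r\Phi<0$ for $p\in[p_-,p_+]$.

With $r_\pm=1\pm\delta/3$, we obtain
$$\Phi(p,r_+)<0\ \text{ on }[p_-,p^\star],\qquad\Phi(p,r_-)>0\ \text{ on }[p^\star,p_+].\tag{14}$$

#### B.3.3 Constraints on an arbitrary protocol

Represent the valuations of $A$ and $B$ as nonincreasing step functions $Q_A$ and $Q_B$ of a uniform rank in $[0,1]$. Partition the ranks into finitely many intervals, of lengths $\rho_l>0$, on which both functions are constant.

For $K\ge2$, let $\Theta_K$ consist of the types
$$Q_k=(1-k/K)\,Q_B+(k/K)\,Q_A,\qquad k=0,\dots,K.$$
All their valuations lie in $[1/2,1]$. Let the population $\pi^p$ spread mass $1/K$ uniformly over $\Theta_K$ and divide the rest between $A$ and $B$ in proportions $p$ and $1-p$.

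A *cell* $e=(\theta,l)$ consists of a type and a rank interval, and has mass $\mu_e=\pi^p_\theta\rho_l$. For a given protocol, let $x_e$ be the expected quality received by an agent in cell $e$, averaged over agents and days. Write $u_\theta(x)=\sum_l\rho_lQ_{\theta,l}x_l$, so that $U_\theta=u_\theta(x_\theta)$. Suppose both gaps are at most $\epsilon$ for every $p\in[p_-,p_+]$.

*Continuity.* The protocol does not depend on $p$, and the other agents' types are independent draws from $\pi^p$. Hence $x_e$ is a polynomial in $p$.

*Incentives.* An agent of type $\theta$ can sample her rank conditionally on her valuation, and behave as an agent of type $\theta'$ with that rank. Averaging the resulting constraints over agents gives
$$u_\theta(x_\theta)\ge u_\theta(x_{\theta'})-\epsilon.\tag{15}$$

*Feasibility.* Let $\Gamma_N(y)=\int_0^y\mathbb E\,\alpha_{1+\mathrm{Bin}(n^{(N)},s)}\,ds$. These functions converge uniformly to $\Gamma(y)=\int_0^y\chi$. On each day, the agents' cells are independent of each other and of the partition. A set $E$ of cells receives the most quality when its members are served first. Thus
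$$\sum_{e\in E}\mu_ex_e\le\Gamma_N(\mu(E)).\tag{16}$$

*Efficiency.* For weights $w\ge0$ on types, define the levels $\lambda_{(\theta,l)}=w_\theta Q_{\theta,l}$, and let $Y(s)=\mu\{e:\lambda_e>s\}$. Integrating (16) over upper level sets bounds weighted welfare by
$$W_N(w)=\int_0^\infty\Gamma_N(Y(s))\,ds.$$
A planner attains this bound by serving cells in order of level. So $W_N$ is a maximum of linear functions, and is convex. The planner's utility set is convex, so the minimax theorem gives $w\ge0$ with
$$\sum_\theta\pi^p_\theta w_\theta=1,\qquad\sum_\theta\pi^p_\theta w_\theta U_\theta\ge W_N(w)-\epsilon.\tag{17}$$

The set of pairs $(p,w)$ satisfying (17) is compact, and its fibers over $p$ are nonempty and convex. Its part over any closed interval is therefore connected. We claim that it contains a pair of one of these four kinds:
$$
\begin{array}{ll}
\text{(I)}\ \ p=p_-,\ \ w_A\le r_+w_B;&\text{(II)}\ \ p\le p^\star,\ \ w_A=r_+w_B;\\
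\text{(III)}\ \ p\ge p^\star,\ \ w_A=r_-w_B;\quad&\text{(IV)}\ \ p=p_+,\ \ w_A\ge r_-w_B.
\end{array}
$$
Otherwise, connectedness would give $w_A>r_+w_B$ over all of $[p_-,p^\star]$ and $w_A<r_-w_B$ over all of $[p^\star,p_+]$. These are incompatible at $p^\star$.

#### B.3.4 Equal incomes

Suppose the theorem is false. Then for every $K$ there is a sequence of protocols as above with $N\to\infty$ and $\epsilon\to0$. For fixed $K$, the triples $(p,w,x)$ just found lie in a compact set. Pass to a limit point. It is of one of the kinds (I)–(IV), and it satisfies (15)–(17) with $\epsilon=0$ and $\Gamma$ in place of $\Gamma_N$.

Equality in (17) forces equality in (16) for every set $\{e:\lambda_e>s\}$ with $s\ge0$. Adding a cell to such a set, or removing one from it, gives
$$\chi\big(\mu\{\lambda\ge\lambda_e\}\big)<x_e<\chi\big(\mu\{\lambda>\lambda_e\}\big).\tag{18}$$
The upper bound holds for all cells, and the lower bound holds when $\lambda_e>0$. Both are strict because $\chi$ is strictly decreasing.

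In particular, a higher level receives a strictly higher quality. If $w_\theta>2w_{\theta'}$, every cell of $\theta$ would lie above every cell of $\theta'$, contradicting (15) for $\theta'$. Hence all weights lie in $[1/2,2]$.

Define a convex price schedule on $[0,\chi(0)]$, and the income of each type, by
$$P(x)=\int_0^\infty\max\{0,\,x-\chi(Y(s))\}\,ds,\qquad I_\theta=\sum_l\rho_lP(x_{\theta,l}).$$
By (18), $P'(x_e)=\lambda_e$. For consecutive types, put
$$\sigma_k=u_{k+1}(x_{k+1}-x_k),\qquad\sigma_k'=u_k(x_k-x_{k+1}).$$
Both are nonnegative by (15). Convexity of $P$ gives
$$-w_k\sigma_k'\le I_{k+1}-I_k\le w_{k+1}\sigma_k.$$
Moreover, $\sigma_k+\sigma_k'=\frac1K(u_A-u_B)(x_{k+1}-x_k)$, which telescopes. Therefore
$$|I_A-I_B|\le\frac2K(u_A-u_B)(x_A-x_B)\le\frac2K.\tag{19}$$

#### B.3.5 Conclusion

Let $K\to\infty$ along a subsequence on which $p,w_A,w_B,x_A,x_B$ converge and the kind is constant. The intermediate types have vanishing mass and bounded weights. So $Y$ converges, outside finitely many points, to the corresponding function for the two-type population, and $P$ converges uniformly.

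The limit allocation is feasible for that population and maximizes weighted welfare. It satisfies (15) with $\epsilon=0$, and $I_A=I_B$ by (19). Rescale the weights to $w_B=1$ and $w_A=r$. This multiplies $P$ by a constant and preserves all these properties.

*Kinds (II) and (III).* Here the levels induce the reference order. Let $[y',y'']$ be the image of piece $j$ under $y_p$. By tightness, as in (18), the cells of this piece receive qualities in $[\chi(y''),\chi(y')]$. Their average quality is the average of $\chi$ over $[y',y'']$. On this range of qualities, $P$ is affine with slope $\lambda_j$. Integrating by parts,
$$0=I_A-I_B=\int_0^1P(\chi(y_p))\,\phi'\,du=\sum_j\lambda_jJ_j(p)=\Phi(p,r).$$
This contradicts (14).

*Kinds (I) and (IV).* Let $U^\circ$ be the utilities under the reference order. In kind (I), $U$ is optimal for a weight $r\le r_+$, while $U^\circ$ is optimal for the strictly larger weight $1+\delta/2$. Comparing the two optimality inequalities gives $U_A\le U_A^\circ$ and $U_B\ge U_B^\circ$. All valuations lie in $[1-q\delta,1]$, so (15) yields
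$$-q\delta\le U_A-U_B\le U_A^\circ-U_B^\circ\le J(p_-)+q\delta.$$
This contradicts the choice of $\delta$. In kind (IV), the same comparison with weight $1-\delta/2$ gives $J(p_+)\le2q\delta$, which is again a contradiction. ∎

### B.4 Proof of Theorem 4

The non-convex case follows from Theorem 3. Let $\chi$ be convex, and first consider a population $\pi$ whose types satisfy Assumption 2.

Apply Theorem 1 to the set of types with masses $\pi$, and let $\omega$ be the resulting stationary profile. For the realized types $\theta_1,\dots,\theta_N$, set $w_i=\omega_{\theta_i}$. Let $m$ be the mean of $w$, and let $w^\star$ be the stationary profile of the realized agents. Then $\mathbb E|m-1|\le CN^{-1/2}$.

For each $s$, the realized tail $Y_w(s)$ is an average of $N$ independent variables in $[0,1]$ with mean $Y_\omega(s)$. Both tails vanish for $s>\overline w$. Hence
$$\mathbb E\int|Y_w-Y_\omega|\,ds\le CN^{-1/2}.$$
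We also have $Z_i=-\int H\,(sS_i)'\,ds$ and $|(sS_i)'|\le1+\overline\nu$. Since $\omega$ is stationary, the realized losses satisfy $\mathbb E\|L(w)\|\le CN^{-1/2}$.

Theorem 1(c) and the Cauchy–Schwarz inequality give $\|w/m-w^\star\|\le C\|L(w)\|$. Thus
$$\mathbb E\|w-w^\star\|\le CN^{-1/2}.$$
Replace $w^\star$ by $w$ in (12) and average over the realized types. For every planner,
$$\sum_\theta\pi_\theta\omega_\theta(U_\theta'-U_\theta)\le C\big(N^{-1/2}+T^{-1/3}\big).$$
Since $\sum_\theta\pi_\theta\omega_\theta=1$, this bounds the Pareto gap. Averaging Theorem 2(b) gives the same bound for the Nash gap.

For an arbitrary population, the agents apply Algorithm 1 to the smoothed valuations of Lemma 2. For every $\zeta\in(0,1)$ and $T\ge(\log N)^2$, this gives
$$\mathcal E(N,T)\le4\zeta+C(\zeta)\big(N^{-1/2}+T^{-1/3}\big),$$
where $C(\zeta)$ does not depend on the population. Letting $\zeta\to0$ sufficiently slowly as $N\to\infty$ completes the proof. ∎
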